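# Almost-Linear-Time Joint Decoding for the Bee-Identification Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bee-identification problem, a receiver matches $M$ unordered noisy readings to the $M$ barcodes that produced them. Kiah, Vardy and Yao showed that joint maximum-likelihood decoding takes polynomial time, cubic in $M$ for the binary symmetric channel. They lowered this cost for Reed–Muller codes of vanishing rate, and asked for explicit codes that do as well as random ones.

We give such codes, together with an almost-linear-time joint decoder. Fix a discrete memoryless channel, or more generally a channel that independently replaces each letter by a string of bounded length. Fix a positive rate at which an expurgated identification exponent is positive. We construct a code attaining this exponent, deterministically and in time $M^{1+o(1)}$. Our decoder always returns a maximum-likelihood permutation, and its expected running time is $M^{1+o(1)}$. Real arithmetic is counted at unit cost. For the binary symmetric channel, the result covers every $p<1/2$ and every positive rate below $\frac12[1-\log_2(1+4p(1-p))]$ bits.

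The decoder comes from a reduction of joint decoding to list decoding, which applies to every code whose error probability is below a constant times $1/\ln^2M$.

## I. Introduction

A hive holds $M$ bees, and each wears a barcode. A photograph of the hive gives $M$ noisy barcodes in an unknown order, and we must say which bee is which. Tandon, Tan and Varshney [1] formalized this *bee-identification problem*. They obtained a much better error exponent by decoding the readings jointly than by decoding them one at a time. Tamir and Merhav [2] extended their bounds. Both works use random codes, and neither gives an efficient joint decoder.

Kiah, Vardy and Yao [3] observed that joint decoding is a matching problem. This gave running times $O(M^2)$ for the binary erasure channel (BEC) and $O(M^3)$ for the binary symmetric channel (BSC). For the BEC, they reached almost linear expected time with linear codes of sufficiently large minimum distance. For the BSC, they reached $O(M^{2+\epsilon})$ with an approximate decoder for Reed–Muller codes of fixed order, whose rate tends to zero. They left open the construction of explicit codes with the guarantees of [1]. Chrisnata *et al.* [4] took the matching approach to insertion and deletion channels, which arise with DNA barcodes.

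Faster matching algorithms alone cannot remove the quadratic cost. Even almost-linear-time minimum-cost flow [5] must be given the $M^2$ likelihoods. Hence, the question behind [3] remained: can we have the error exponent of joint decoding in about the time needed to read the barcodes?

We show that we can. There are two difficulties. First, we must find the optimal matching, and certify it, while looking at very few likelihoods. We run an auction [6], [7] in which a reading lengthens its list of candidates only when prices force it to. We prove that the lists stay short on average, and we then turn the approximate output of the auction into an exact one. Second, we need a code that is as good as an expurgated random code and whose lists can be produced quickly. We expurgate a concatenated Reed–Solomon code, and obtain its lists from the interpolation method of Brakensiek, Chen, Putterman, Zhang and Zheng [8].

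We close with other related work. Sums of Bhattacharyya coefficients over cycles and paths were used to bound matching errors by Shahi, Tuninetti and Devroye [9], Cullina, Mittal and Kiyavash [10], and Ding, Wu, Xu and Yang [11]. We use such sums to bound running time as well. Chewi *et al.* [12] sparsify the Hungarian method in a different regime, with few distributions and many samples from each.

## II. Problem Definition

We write $[M]=\{1,\dots,M\}$ with $M\ge2$. Rates are in nats unless stated otherwise.

A *channel* has finite alphabets $\mathcal X$ and $\mathcal Y$. It independently replaces each input letter by a random string over $\mathcal Y$ of length at most a constant $b$, and concatenates these strings. This model is due to Dobrushin [13]. It includes every discrete memoryless channel (DMC), and channels with deletions, substitutions and bounded insertions. Let $P(y|x)$ be the probability of the output $y$ given the input word $x$.

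All words of a code $\mathcal C=\{x_1,\dots,x_M\}\subseteq\mathcal X^n$ are sent independently, and the outputs $y_1,\dots,y_M$ arrive in uniformly random order. Put
$$w_j(i)=\ln P(y_j|x_i).$$
A *joint decoder* returns a permutation $\sigma$ that maximizes $\sum_jw_j(\sigma(j))$. Its probability of error is $P_{\rm error}(\mathcal C)$. In the analysis, we number the outputs so that $y_j$ comes from $x_j$. The algorithms do not use this numbering.

The Bhattacharyya coefficient is $Z(x,x')=\sum_y\sqrt{P(y|x)P(y|x')}$. Let $T$ be the symmetric matrix with zero diagonal and off-diagonal entries $T_{ij}=Z(x_i,x_j)$, and set
$$\Lambda(\mathcal C)=\|T\|_F^2=\sum_{i\ne j}Z(x_i,x_j)^2 .$$

Fix a distribution $Q$ on $\mathcal X$. Throughout, $X$ and $X'$ are independent words with law $Q^n$. For $s\ge1$, define
$$\gamma(s)=\lim_{n\to\infty}-\frac1n\ln\mathbb E\big[Z(X,X')^{2/s}\big].$$
Forgetting the boundary between two outputs can only increase $Z$, so the expectation is supermultiplicative in $n$. By Fekete's lemma, the limit exists and
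$$\mathbb E\big[Z(X,X')^{2/s}\big]\le e^{-n\gamma(s)}\quad\text{for all }n. \tag{1}$$
For a DMC, $\gamma(s)=-\ln\sum_{a,a'}Q(a)Q(a')Z(a,a')^{2/s}$.

We count arithmetic, comparisons, rounding, exponentials and logarithms of real numbers as single steps. The channel and the parameters $Q,s,\gamma(s),R$ are constants available to the algorithms. The notation $\tilde O$ hides factors polynomial in $n$ and $\ln M$.

### A. Our Contributions

**Theorem 1.** *Fix a channel, an input distribution $Q$, a number $s\ge1$ and a rate $R>0$ such that*
$$E\triangleq s\gamma(s)-(s+1)R>0.$$
*For all large $n$, there is a code $\mathcal C\subseteq\mathcal X^n$ with $M=\lceil e^{nR}\rceil$ words such that:*

1. *a deterministic algorithm outputs all of $\mathcal C$ in time $M^{1+o(1)}$;*
2. *$P_{\rm error}(\mathcal C)\le e^{-n(E-o(1))}$;*
3. *a deterministic decoder returns a maximum-likelihood permutation on every possible channel output, in expected time $M^{1+o(1)}$.*

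*Each $o(1)$ term is $O(\ln\ln n/\ln n)$.*

Both running times are optimal up to the factor $M^{o(1)}$. The theorem answers the code design question of [3], where we call a code explicit if its codebook is produced deterministically in time almost linear in its size.

For symmetric channels and uniform $Q$, the best exponent in [2] is
$$\sup_{s\ge1}\ s\min\{\gamma(s)-2R,\ 2\gamma(2s)-3R\}.$$
On the BSC, the case $s=1$ is the random-coding exponent of [1]. For each $s$, our exponent $E$ is at least as large, because $s+1\le2s$.

**Example.** Let $Q$ be uniform on $\{0,1\}$.

(a) We have $\gamma(s)=\ln\frac{2}{1+z^{1/s}}$, where $z=4p(1-p)$ for the BSC and $z=p^2$ for the BEC. Taking $s=1$ covers all rates below $\frac12\ln\frac2{1+z}$. For the BSC with $p=0.1$, this is $0.278$ bits, while the bounds of [1], [2] vanish above $0.215$ bits. That random codes are reliable up to the larger rate also follows from [10].

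(b) For the deletion channel with deletion probability $d$, summing over the two sets of surviving positions gives
$$\mathbb E Z(X,X')\le\sum_k\binom nk^2d^{\,n-k}\Big(\frac{1-d}2\Big)^k\le\Big(\sqrt d+\sqrt{(1-d)/2}\Big)^{2n}.$$
So this crude estimate already gives $\gamma(2)>0$ for $d<1/9$.

Theorem 1 is assembled from three parts.

- In Section III, we reduce exact joint decoding to list decoding for every code with $\Lambda\le1/16$.
- In Section IV, we bound the error probability by $\Lambda$. We also show that every code with error probability below $c/\ln^2M$ has $\Lambda\le1/16$, so the reduction covers every family with a positive error exponent.
- In Section V, we construct the codes and their list decoders.

## III. Joint Auction Decoding Identifier

A *list decoder* for $\mathcal C$ takes an output $y$ and a threshold $t$, and returns all $i$ with $\ln P(y|x_i)\ge t$.

**Definition.** A list decoder has *cost* $\kappa\ge1$ if there is a function $\psi\ge0$ such that its running time is at most $\kappa+\psi(y)e^{-t/2}$, and the numbers
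$$a_j=\sum_y\psi(y)\sqrt{P(y|x_j)}$$
satisfy $\sum_ja_j^2\le\kappa^2M$.

For instance, suppose that a list decoder takes time $\kappa(1+\text{list size})$. We may then take $\psi(y)=\kappa\sum_i\sqrt{P(y|x_i)}$, so that $\mathbf a=\kappa(\mathbf 1+T\mathbf 1)$. If $\Lambda\le1$, its cost is at most $2\kappa$.

Set
$$L=\lceil6\ln M\rceil,\qquad K=8L,\qquad\eta=1/K,\qquad\epsilon=1/K^2.$$

**Joint Auction Decoding Identifier (JADI).**

INPUT: The code $\mathcal C$, a list decoder, and the $M$ outputs.

OUTPUT: A maximum-likelihood permutation.

1. Give each codeword $i$ the price $v_i=0$. Give each output $j$ the threshold $t_j=0$ and the list $\{i:w_j(i)\ge t_j\}$. While some output $j$ is unassigned, do the following.
   - Decrease $t_j$ in steps of one, refreshing the list, until some listed $i$ has $w_j(i)-v_i\ge t_j$.
   - Assign $j$ to a listed $i$ that maximizes $w_j(i)-v_i$. Unassign the previous holder of $i$, and increase $v_i$ by $\epsilon$.
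   - If $v_i>3L$, go to Step 5.
2. Let $\sigma$ be the resulting permutation. Put $u_j=w_j(\sigma(j))-v_{\sigma(j)}$ and $\bar w_j(i)=w_j(i)-v_i-u_j$. Decrease every threshold once more and refresh the lists. Form the bipartite graph $\mathcal H$ of all pairs $(j,i)$ with $\bar w_j(i)\ge-\eta$.
3. Form the digraph on the codewords with an arc $\sigma(j)\to i$ for each $(j,i)\in\mathcal H$ with $i\ne\sigma(j)$. Run the Hungarian method inside its nontrivial strongly connected components, and keep $\sigma$ elsewhere. Call the result $\sigma'$.
4. For each $(j,i)\in\mathcal H$, draw an arc $\sigma'(j)\to i$ of length $\bar w_j(i)-\bar w_j(\sigma'(j))$. By Bellman–Ford, compute the largest length $\pi_i\ge0$ of a walk with at most $2K$ arcs that ends at $i$. Put $u'_j=\bar w_j(\sigma'(j))-\pi_{\sigma'(j)}$. Return $\sigma'$ if
$$\bar w_j(i)-\pi_i\le u'_j\ \text{ for all }(j,i)\in\mathcal H,\qquad u'_j\ge-\eta\ \text{ for all }j. \tag{2}$$
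5. Compute all $M^2$ likelihoods and return the output of the Hungarian method.

**Theorem 2.** *JADI always returns a maximum-likelihood permutation. If $\Lambda(\mathcal C)\le1/16$ and the list decoder has cost $\kappa$, then its expected running time is $\tilde O(\kappa M)$.*

### A. Correctness of JADI

Prices are nonnegative, so every unlisted $i$ has $w_j(i)-v_i<t_j$. Hence each bid in Step 1 maximizes $w_j(i)-v_i$ over *all* codewords. Prices never fall, and the price of a held codeword changes only when its holder is displaced. Therefore, whenever $j$ holds $i$,
$$w_j(i)-v_i\ge w_j(i')-v_{i'}-\epsilon\quad\text{for all }i'. \tag{3}$$
A codeword that is not held has never received a bid, so its price is zero.

At the end of Step 1 we have $u_j\ge t_j-\epsilon$. An edge of $\mathcal H$ thus has $w_j(i)\ge t_j-\epsilon-\eta$, and it appears on the refreshed list in Step 2. Moreover,
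$$\bar w_j(\sigma(j))=0,\qquad\bar w_j(i)\le\epsilon. \tag{4}$$

Write $\bar w(\tau)=\sum_j\bar w_j(\tau(j))$. On permutations, $\bar w$ differs from the log-likelihood by a constant. An edge outside $\sigma$ belongs to a perfect matching of $\mathcal H$ exactly when its arc lies on a directed cycle. So $\sigma'$ is a maximum-weight perfect matching of $\mathcal H$.

Suppose that (2) holds. For $(j,i)\notin\mathcal H$, we also have $\bar w_j(i)-\pi_i<-\eta\le u'_j$. Hence every permutation $\tau$ satisfies
$$\bar w(\tau)\le\sum_ju'_j+\sum_i\pi_i=\bar w(\sigma'),$$
and $\sigma'$ is optimal. Step 5 is correct in any case.

### B. Running Time of JADI

Assume $\Lambda\le1/16$. Put $g_j(i)=w_j(i)-w_j(j)$. For $i\ne j$,
$$\mathbb E\,e^{g_j(i)/2}=T_{ji}. \tag{5}$$

A *near-matching* is an injective map $\tau$ into $[M]$ whose domain is $[M]$, or $[M]$ with one element omitted. Let $|\tau|$ be the number of points that it moves, and let $g(\tau)$ and $\bar w(\tau)$ denote sums over its domain. The moved points form disjoint cycles and at most one path, which ends at the omitted element.

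Let $G_j\ge0$ be the maximum of $g(\tau)+|\tau|$ over the near-matchings that omit $j$ and consist of a single, possibly empty, path. Note that *$G_j$ is independent of $y_j$*. Finally, let $\mathcal A$ be the event that $g(\tau)+|\tau|\le L$ for every near-matching $\tau$.

**Lemma 3.** *The following hold.*

(a) *$\sum_j(\mathbb E\,e^{G_j/2})^2\le4M$.*

(b) *$\mathcal A$ fails with probability at most $6M^{-2}$.*

(c) *The expected number of permutations with $g(\tau)\ge-2$ is at most $2e$.*

*Proof.* Let $S=\sqrt e\,T$, so that $\|S\|_F<1/2$. By (5) and the independence of the outputs,
$$\mathbb E\,e^{(g(\tau)+|\tau|)/2}=\prod_{j:\,\tau(j)\ne j}S_{j\tau(j)}.$$
The sum of these products over paths ending at $j$ is at most the $j$th entry of $\mathbf c=\sum_{k\ge0}S^k\mathbf 1$. Since $\|\mathbf c\|_2\le2\sqrt M$, we obtain (a).

The sum over all families of disjoint cycles is at most
$$\exp\Big(\sum_{k\ge2}\frac{\operatorname{tr}S^k}k\Big)\le\exp\Big(\sum_{k\ge2}\frac{2^{-k}}k\Big)<2.$$
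Hence the sum over all near-matchings is at most $2(1+\sum_jc_j)\le6M$. Markov's inequality gives (b) and (c). ∎

The next lemma explains why the lists stay short.

**Lemma 4.** *Whenever output $j$ is unassigned, $v_j\le G_j$. Consequently, $t_j\ge w_j(j)-G_j-2$ throughout the algorithm. On $\mathcal A$, no price exceeds $3L$.*

*Proof.* Let $i_0=j$. As long as codeword $i_r$ is held, let $i_{r+1}$ be the output holding it. These indices are distinct, because an output holds at most one codeword and $j$ holds none. So the sequence ends at a codeword of price zero. By (3),
$$v_{i_r}\le v_{i_{r+1}}+g_{i_{r+1}}(i_r)+\epsilon.$$
Summing along the path gives $v_j\le G_j$.

In Step 1, the threshold is lowered from $t$ only if all codewords have $w_j(i)-v_i<t$. In particular, $t>w_j(j)-G_j$. Step 2 lowers it once more, which proves the second claim.

When $j$ bids for $i$, we have $v_i\le g_j(i)+v_j$ before the increase. On $\mathcal A$, both $g_j(i)$ and $G_j$ are at most $L$. So the new price is at most $2L+\epsilon$. ∎

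For a near-matching $\tau$, let $d(\tau)$ be the number of points of its domain at which it differs from $\sigma$.

**Lemma 5.** *On $\mathcal A$, every near-matching $\tau$ contained in $\mathcal H$ has $d(\tau)\le K$. If $\tau$ is a permutation, then also $g(\tau)\ge-2$.*

*Proof.* By (4), $g(\sigma)=-\bar w(\mathrm{id})\ge-\epsilon|\sigma|$. Since $g(\sigma)+|\sigma|\le L$, we get $|\sigma|\le2L$. Also, $\bar w(\tau)\ge-\eta\,d(\tau)$ and $|\tau|\ge d(\tau)-|\sigma|$.

If $\tau$ is a permutation, then $g(\tau)=\bar w(\tau)+g(\sigma)$. If $\tau$ omits output $j$ and misses codeword $i$, then
$$g(\tau)=\bar w(\tau)+g(\sigma)-g_j(\sigma(j))+v_{\sigma(j)}-v_i\ge\bar w(\tau)+g(\sigma)-4L.$$
In both cases,
$$L\ge g(\tau)+|\tau|\ge(1-\eta)\,d(\tau)-(1+\epsilon)2L-4L.$$
As $\epsilon\le\eta\le1/40$, this gives $d(\tau)\le8L$. For a permutation, it follows that $g(\tau)\ge-\eta K-2\epsilon L\ge-2$. ∎

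*Proof of Theorem 2.* Correctness was shown above, so we bound the time of each part.

*List decoding.* Output $j$ uses the thresholds $0,-1,\dots,t_j$. This takes time at most $\kappa(1+|t_j|)+3\psi(y_j)e^{-t_j/2}$. By Lemma 4 and the independence of $G_j$ and $y_j$,
$$\mathbb E\big[\psi(y_j)e^{-t_j/2}\big]\le e\,a_j\,\mathbb E\,e^{G_j/2}.$$
By Cauchy–Schwarz and Lemma 3(a), the sum over $j$ is $O(\kappa M)$. Further, $\mathbb E|t_j|\le O(n)+2\,\mathbb E\,e^{G_j/2}$, since $\mathbb E|w_j(j)|$ is the entropy of $y_j$. So list decoding takes expected time $\tilde O(\kappa M)$. The same bound holds for the total length of the lists.

*Steps 1, 2 and 4.* Each output keeps its list in a heap, which is updated when a listed price changes. A price changes at most $3L/\epsilon+1$ times. Hence these steps, and the computation of the components, take $\tilde O(1)$ time per list entry.

*Step 3.* Suppose that $r$ arcs lie inside the components. The sparse Hungarian method [14] then takes time $\tilde O(Mr)$. Each such arc belongs to a perfect matching of $\mathcal H$. On $\mathcal A$, Lemma 5 shows that $r$ is at most $K$ times the number of permutations with $g(\tau)\ge-2$. By Lemma 3(c), the expected time spent on $\mathcal A$ is $\tilde O(M)$.

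*Step 5 is not reached on $\mathcal A$.* By Lemma 4, it suffices to verify (2). The digraph of Step 4 has no cycle of positive length, because $\sigma'$ is optimal in $\mathcal H$. Consider a simple path in it that ends at $\sigma'(j)$. Moving the holders along the path and dropping $j$ gives a near-matching $\tau$ in $\mathcal H$. The path has at most $d(\tau)+d(\sigma')\le2K$ arcs.

Thus Bellman–Ford has converged, which is the first condition in (2). For a longest such path,
$$-u'_j=\bar w(\tau)-\bar w(\sigma')\le\epsilon K=\eta,$$
where we used (4) and $\bar w(\sigma')\ge\bar w(\sigma)=0$. This is the second condition.

Finally, when $\mathcal A$ fails, Steps 3 and 5 take time $\tilde O(M^3)$. By Lemma 3(b), this adds $\tilde O(M)$ to the expectation. ∎

## IV. Probability of Erroneous Identification

Part (i) below is a cycle bound of the kind used in [9], [10]. Part (ii) uses the second moment of the number of transpositions, as in [10]. It is not needed for Theorem 1, but it shows that the hypothesis of Theorem 2 is mild.

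**Proposition 6.** *There is an absolute constant $c>0$ such that the following hold for every code and channel.*

(i) *If $\Lambda\le1/4$, then $P_{\rm error}\le\Lambda$.*

(ii) *If $\Lambda>1/16$, then $P_{\rm error}\ge c/\ln^2M$.*

*Proof.* (i) An error requires a cycle $\tau$ with $g(\tau)\ge0$. By (5) and Markov's inequality,
$$P_{\rm error}\le\sum_{k\ge2}\frac{\operatorname{tr}T^k}k\le\sum_{k\ge2}\frac{\Lambda^{k/2}}k\le\Lambda.$$

(ii) Let $A_{ij}$ be the event $g_i(j)+g_j(i)\ge0$, and let $V$ count the pairs $i<j$ for which it occurs. If $V>0$, the true permutation is not the unique maximizer. Since the order of arrival is uniform, $P_{\rm error}\ge\frac12\Pr(V>0)$.

Fix $i\ne j$ with $z=T_{ij}>0$. Consider the distribution $\mu(y)=\sqrt{P(y|x_i)P(y|x_j)}/z$. Let $\ell$ and $\ell'$ be independent copies of $\frac12\ln\frac{P(y|x_j)}{P(y|x_i)}$ under $\mu$. A change of measure gives
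$$\Pr(A_{ij})=z^2\,\mathbb E\big[e^{-(\ell-\ell')}\mathbf 1_{\ell\ge\ell'}\big]\ge\tfrac12z^2\,\mathbb E\,e^{-|\ell-\ell'|}.$$
Since $\mathbb E\,e^{\pm\ell}\le1/z$, we have $|\ell|\le\ln(4/z)$ with probability at least $1/2$. This range is covered by at most $3\ln(4/z)$ unit intervals. By Cauchy–Schwarz, $|\ell-\ell'|\le1$ with probability at least $1/(12\ln(4/z))$.

Pairs with $z<1/(6M)$ contribute at most $\Lambda/2$ to $\Lambda$. Hence $\mathbb EV=\Omega(\Lambda/\ln M)$.

Events on disjoint pairs are independent. For distinct $i,j,k$,
$$\Pr(A_{ij}\cap A_{ik})\le\mathbb E\,e^{(g_i(j)+g_i(k))/2}\;\mathbb E\,e^{g_j(i)/2}\;\mathbb E\,e^{g_k(i)/2}\le T_{jk}T_{ji}T_{ki}.$$
These terms sum to at most $\operatorname{tr}T^3\le\Lambda^{3/2}$. Therefore $\mathbb EV^2\le\mathbb EV+(\mathbb EV)^2+\Lambda^{3/2}$, and
$$\Pr(V>0)\ge(\mathbb EV)^2/\mathbb EV^2=\Omega(1/\ln^2M).\qquad∎$$

## V. Code Design

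### A. Reed–Solomon Codes

We need a soft-decision decoder for Reed–Solomon codes, and we can afford subexponential time. The interpolation below is the hidden-derivative method of [8]; see also [15], [16]. We use it with a growing number of derivatives, and with multiplicities chosen from soft information in the spirit of Koetter and Vardy [17]. Since these parameters differ from those in [8], we give a full proof.

The Hasse derivatives of $f$ are defined by $f(X+U)=\sum_rf^{[r]}(X)U^r$. For $F\in\mathbb F_q[X,Y_0,\dots,Y_D]$, write $F[f]=F(X,f,f^{[1]},\dots,f^{[D]})$.

**Theorem 7** (Kopparty [18, Theorem 4.3], as restated in [8, Theorem 2.1]). *Let $q\ge k>D$ with $q$ prime. Suppose that $F\ne0$ has degree less than $q$ in each $Y_r$, and $(1,k-1,\dots,k-D-1)$-weighted degree less than $q^2$. Then all $f$ of degree less than $k$ with $F[f]=0$ can be found deterministically in time $q^{O(D+1)}$.*

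**Lemma 8.** *Let $q$ be a large prime, let $1\le k\le N\le q\le2N$, and let $\alpha_1,\dots,\alpha_N\in\mathbb F_q$ be distinct. Given probability distributions $p_1,\dots,p_N$ on $\mathbb F_q$ and $\lambda>0$, we can list all $f$ of degree less than $k$ with $\prod_\ell p_\ell(f(\alpha_\ell))\ge\lambda$ in deterministic time*
$$(\ln q)^{O(N)}\big(1+q^{k-N}/\lambda\big).$$

*Proof.* Put
$$B=\lfloor q/\ln^2q\rfloor,\qquad D=\lceil B\ln(4B)\rceil,\qquad A=\frac B{4\ln q},\qquad\lambda_k=q^{k-N}(\ln q)^{4N}.$$
Note that $q^{O(D)}=e^{O(N)}$. We first show that time $e^{O(N)}$ suffices if $\lambda\ge\lambda_k$. For $k\le D$, exhaustive search does this, so assume $k>D$.

*Monomials.* Let $\nu(w)$ be the number of integer partitions of size at most $w$, with $\nu(w)=0$ for $w<0$. It is classical that $\nu(w)=e^{O(\sqrt w)}$. Choose $w$ to maximize $\nu(w)e^{-w/B}$. The maximum is at least one, so $w=O(B^2)$ and $\nu(w)=e^{O(B)}$. By this choice,
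$$\nu(w+r)\le e^{r/B}\nu(w)\quad\text{for every integer }r. \tag{6}$$

Exactly $\nu(w-r)$ partitions of size at most $w$ have a part equal to $r$. By (6), the fraction with a part larger than $D$ is at most $Be^{-D/B}\le1/4$. By conjugation, the same bound holds for the fraction with more than $D$ parts. Let $\mathcal P$ be the set of remaining partitions, so that $|\mathcal P|\ge\nu(w)/2$.

For a partition $\rho$, write $Y_\rho=Y_{\rho_1}Y_{\rho_2}\cdots$. We seek $F$ in the span of
$$X^iY_0^jY_\rho,\qquad0\le i<NB,\quad0\le j<B,\quad\rho\in\mathcal P.$$
There are at least $NB^2\nu(w)/2$ such monomials.

*Constraints.* Let $\mu_\ell(a)=\max\{0,\lfloor B\ln(Ap_\ell(a))\rfloor\}$. This is at most $\min\{D,B\ln q\}$. Whenever $\mu=\mu_\ell(a)\ge1$, we require that
$$F\Big(\alpha_\ell+U,\ a-\sum_{r=1}^D(-U)^rY_r,\ Y_1,\dots,Y_D\Big)\equiv0\pmod{U^\mu}. \tag{7}$$
The substitution introduces $Y_r$ only together with $U^r$. So the coefficient of $U^i$ involves only partitions of size at most $w+i$. By (6), the number of linear equations in (7) is at most
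$$\mu\,\nu(w+\mu)\le B\ln q\cdot Ap_\ell(a)\,\nu(w)=\tfrac14B^2p_\ell(a)\,\nu(w).$$
The total is at most $NB^2\nu(w)/4$. Hence Gaussian elimination finds a nonzero $F$ in time $e^{O(N)}$.

*Vanishing.* We have the identity $f(\alpha)=\sum_{r\ge0}(-U)^rf^{[r]}(\alpha+U)$. Together with (7) and $\mu\le D$, it shows that $F[f]$ vanishes to order $\mu_\ell(f(\alpha_\ell))$ at $\alpha_\ell$.

For large $q$, we have $A\ge e^2q/\ln^4q$ and $B+D\le B\ln q$. So any $f$ whose product is at least $\lambda_k$ satisfies
$$\sum_\ell\mu_\ell(f(\alpha_\ell))\ge B(N\ln A+\ln\lambda_k)-N\ge NB+kB\ln q\ge NB+k(B+D).$$
The last quantity exceeds $\deg F[f]$, and hence $F[f]=0$. As $2B+D<q$, Theorem 7 applies and lists these $f$.

*Smaller thresholds.* If $\lambda<\lambda_k$, let $k'$ be the largest nonnegative integer with $\lambda_{k'}\le\lambda$, or zero if there is none. Try all values of the top $k-k'$ coefficients of $f$. For each, translate the $p_\ell$ accordingly and solve the problem for degree less than $k'$. There are $q^{k-k'}\le q\lambda_k/\lambda$ trials. ∎

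### B. A Concatenated Code

Fix the parameters of Theorem 1, and write $\gamma=\gamma(s)$. We delete all letters with $Q(a)=0$, and let $Q_{\min}$ be the smallest remaining probability. Taking $n=1$ in (1) gives $0<R<\gamma\le\ln|\mathcal X|\le\ln(1/Q_{\min})$.

From now on, $\Delta$ denotes a quantity of the form
$$\exp\big(O(n\ln\ln n/\ln n)\big),$$
which may change between occurrences. It depends only on $n$ and the fixed parameters.

Let $m=\lfloor\ln n/(2\ln(1/Q_{\min}))\rfloor$ and $N=\lceil n/m\rceil$, and choose a prime $q\in[N,2N]$. Then $q^N\ge e^{(2-o(1))nR}$ and $(\ln q)^{O(N)}\le\Delta$.

Divide each word $x$ into $N$ consecutive blocks $x^{(1)},\dots,x^{(N)}$ of length at most $m$. Every possible block $u$ has probability $Q(u)\ge n^{-1/2}\ge1/q$. So we can fix maps $\phi_\ell$ from $\mathbb F_q$ to the possible $\ell$th blocks with
$$|\phi_\ell^{-1}(u)|\le\lceil qQ(u)\rceil\le2qQ(u). \tag{8}$$
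For a polynomial $f$ of degree less than $k\le N$, let
$$x(f)=\phi_1(f(\alpha_1))\cdots\phi_N(f(\alpha_N)).$$

A *product function* has the form $\prod_\ell h_\ell(x^{(\ell)})$ with $h_\ell\ge0$. We call $h:\mathcal X^n\to[0,\infty)$ *almost product* if it is within a factor $\Delta$ of the maximum of at most $\Delta$ product functions. It is *explicitly* so if the tables of their factors can be computed in time $\Delta$.

**Corollary 9.** *Fix $\beta>0$, and let $h$ be almost product. For every $\lambda>0$, the polynomials with $h(x(f))\ge\lambda$ lie in a list of size at most*
$$\Delta\big(1+q^k\,\mathbb E[h(X)^\beta]/\lambda^\beta\big).$$
*In the explicit case, this list can be computed within the same time bound.*

*Proof.* One of the product functions is at least $\lambda/\Delta$ at $x(f)$. For each product function that does not vanish identically on the words $x(f)$, apply Lemma 8 with $p_\ell(a)$ proportional to $h_\ell(\phi_\ell(a))^\beta$. By (8), the normalizing constants multiply to at most
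$$(2q)^N\,\mathbb E\prod_\ell h_\ell(X^{(\ell)})^\beta\le\Delta\,q^N\,\mathbb E[h(X)^\beta].\qquad∎$$

The next lemma is the only place where the structure of the channel is used. It is immediate for a DMC.

**Lemma 10.** *Fix $\beta>0$, and let $z(x)=\mathbb E[Z(x,X)^\beta]$.*

(a) *For each $y$, the function $x\mapsto P(y|x)$ is explicitly almost product.*

(b) *For each $x$, the function $x'\mapsto Z(x,x')$ is explicitly almost product.*

(c) *The function $z$ is almost product. For a given $x$, it can be approximated within a factor $\Delta$ in time $\Delta$.*

*Proof.* (a) We have $P(y|x)=\sum\prod_\ell P(u_\ell|x^{(\ell)})$, where the sum is over all splittings $y=u_1\cdots u_N$ with $|u_\ell|\le bm$. There are at most $(bm+1)^N\le\Delta$ splittings. Each factor is computed by dynamic programming.

(b) Read the output of $x$ symbol by symbol, transmitting a new letter only when another symbol is needed. The state of the reader consists of the number $r$ of letters transmitted and fewer than $b$ unread symbols.

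Suppose that we read $N$ strings in turn, and let $\xi$ record the state after each. Since $r$ is nondecreasing, there are at most $\binom{n+N}Ne^{O(N)}\le\Delta$ possible sequences $\xi$. By the Markov property,
$$P(u_1\cdots u_N|x)=\sum_\xi\prod_\ell A_{\xi,\ell}(u_\ell).$$
Here $A_{\xi,\ell}(u)$ is the probability of reading $u$ and making the $\ell$th transition of $\xi$. For $\ell=N$, it includes the event that no further output exists.

The factor $A_{\xi,\ell}$ is computable in polynomial time. It depends on $x$ only through an interval $I_{\xi,\ell}$ of positions, and for fixed $\xi$ these intervals are disjoint. Define
$$h_\xi(x,x')=\prod_\ell\ \sum_{|u|\le bm}\sqrt{A_{\xi,\ell}(u)\,P(u|x'^{(\ell)})}.$$
Each inner sum has $n^{O(1)}$ terms.

Subadditivity of the square root gives $Z(x,x')\le\sum_\xi h_\xi(x,x')$. Conversely, expand the product defining $h_\xi$. The term of $(u_1,\dots,u_N)$ is at most $\sqrt{P(y|x)P(y|x')}$ for $y=u_1\cdots u_N$. Hence $h_\xi\le(bm+1)^NZ(x,x')$, which proves (b).

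(c) By (b), $Z(x,x')^\beta$ is within a factor $\Delta$ of $\sum_\xi h_\xi(x,x')^\beta$. Averaging over $x'$ block by block gives the approximation to $z(x)$.

Now average over $x$ instead. The intervals $I_{\xi,\ell}$ are disjoint and the letters of $X$ are independent. So each $\mathbb E[h_\xi(X,x')^\beta]$ is a product function of $x'$. As $Z$ is symmetric, their sum approximates $z(x')$. ∎

### C. Expurgation

*Proof of Theorem 1.* Let $\beta=2/s$, and consider any $k\le N$ with $q^k\ge M$. As in Gallager's expurgation [19], we discard bad words. Here we must also find them quickly.

*Discarding atypical words.* By (1), $\mathbb E\,z(X)\le e^{-n\gamma}$. Apply Corollary 9 to $z$, with exponent one. Since $q^k\ge M$ is exponential in $n$, at least half of the polynomials satisfy
$$z(x(f))\le\Delta e^{-n\gamma}. \tag{9}$$
Compute the approximation of Lemma 10(c) for every $f$, and retain the half with the smallest values. All retained polynomials satisfy (9), with a larger $\Delta$.

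*Discarding close pairs.* Put $\theta=(q^ke^{-n\gamma})^{1/\beta}$. Let $f$ be retained. By (9), Lemma 10(b) and Corollary 9,
$$\#\{f':Z(x(f),x(f'))\ge\lambda\}\le\Delta\,(\theta/\lambda)^\beta\qquad(0<\lambda\le\theta). \tag{10}$$
For $\lambda=\theta$, we can compute a list containing these $f'$ in time $\Delta$. Join $f$ to every other retained member of its list.

The resulting graph has average degree at most $\Delta$. Delete the vertices of more than twice the average degree, and choose an independent set greedily. Its size is at least $q^k/\Delta_0$, where $\Delta_0\ge1$ is a quantity of type $\Delta$ that does not depend on $k$.

Now fix the least $k$ with $q^k\ge\Delta_0M$. Then $q^k\le\Delta M$, and $k\le N$ for large $n$. Let $\mathcal C$ consist of the words $x(f)$ for $M$ members of the independent set. Any two of them have $Z<\theta$. Since $R<\gamma$, we have $\theta<1$ for large $n$, so the words are distinct. The construction takes time $\Delta M$, which proves part 1.

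*Error probability.* Fix a codeword $x_i$. Group the other codewords according to the integer $r\ge0$ with $2^{-r-1}\theta\le T_{ij}<2^{-r}\theta$. By (10) and $\beta\le2$, each group contributes at most $\Delta\theta^2$ to $\sum_jT_{ij}^2$. The groups with $r>\log_2M$ together contribute at most $\theta^2$. Hence
$$\Lambda(\mathcal C)\le\Delta M\theta^2\le\Delta M^{s+1}e^{-ns\gamma}\le\Delta e^{-nE}.$$
For large $n$ this is below $1/16$, and Proposition 6(i) gives part 2.

*Decoding.* Given $y$ and $t$, apply Corollary 9 to $P(y|\cdot)$, with exponent $1/2$ and $\lambda=e^t$. Look up each candidate in the sorted codebook, and check its likelihood. This list decoder runs in time $\Delta+\psi(y)e^{-t/2}$, where
$$\psi(y)=\Delta M\,\mathbb E\sqrt{P(y|X)},\qquad\text{so that}\qquad a_j=\Delta M\,\mathbb E\,Z(x_j,X).$$
We bound the last expectation using (9).

- If $s\ge2$, then $Z\le Z^\beta$, so $\mathbb E\,Z(x_j,X)\le\Delta e^{-n\gamma}$.
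- If $s\le2$, Jensen's inequality gives $\mathbb E\,Z(x_j,X)\le z(x_j)^{s/2}\le\Delta e^{-ns\gamma/2}$.

The hypothesis $s\gamma>(s+1)R$ implies both $\gamma>R$ and $s\gamma/2>R$. Thus $a_j\le\Delta$ for every $j$, and the list decoder has cost $\Delta$. By Theorem 2, JADI runs in expected time $\Delta M$, which proves part 3. ∎

## VI. Discussion and Future Work

- *Overhead per bee.* The reduction in Theorem 2 costs only polynomial factors. The factor $\exp(O(n\ln\ln n/\ln n))$ comes from Section V, and it makes Theorem 1 an asymptotic statement. It would be interesting to attain the same exponent in time $\tilde O(M)$ on every channel.

- *Stronger explicitness.* We produce the whole codebook in almost linear time. We do not obtain an encoder that computes a single barcode in time polynomial in $n$.

- *Better exponents.* We do not claim that $E$ is optimal. By Theorem 2 and Proposition 6, any better family of codes would also have an almost-linear-time joint decoder, provided that it has a list decoder of cost $M^{o(1)}$.

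- *Absentee bees.* Our exact finishing steps use the fact that all $M$ bees are present. Extending them to the model with missing readings [20] is left for future work.
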